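\documentclass[reqno]{amsart}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\numberwithin{equation}{section}

\newcommand{\Ga}{\Gamma}
\newcommand{\vphi}{\varphi}
\newcommand{\oo}{\infty}
\newcommand{\Dom}{{\rm Dom}}

\begin{document}

\title[ZVP FOR ARBITRARY KERNELS]
{ZHONG'S VARIATIONAL PRINCIPLE\\ FOR ARBITRARY KERNELS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine all perturbation kernels for which Zhong's variational
principle holds over almost metric spaces, with no monotonicity or
regularity assumed, and we find the best localization constants for each
of them. Applications to measurable weights and to equilibrium points
are included.
\end{abstract}

\maketitle

\section{Introduction}

Put $R_+=[0,\oo)$ and $R_+^0=(0,\oo)$. Let $d:M\times M\to R_+$ be an
{\it almost metric} on a nonempty set $M$: it satisfies the triangle
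inequality and vanishes exactly on the diagonal, but need not be
symmetric. A sequence $(x_n)$ {\it converges} to $x$ if $d(x_n,x)\to0$.
It is {\it Cauchy} if $\sup_{k\ge n}d(x_n,x_k)\to0$. Consider functions
$\vphi:M\to R\cup\{\oo\}$ and $\Ga:M\to R_+$ such that
\begin{itemize}
\item[(a01)] $\Dom(\vphi):=\{\vphi<\oo\}\ne\emptyset$ and
$\vphi_*:=\inf\vphi(M)>-\oo$;
\item[(a02)] every Cauchy sequence $(x_n)$ in $\Dom(\vphi)$ with
$(\vphi(x_n))$ nonincreasing converges to some $x$ with
$\vphi(x)\le\lim_n\vphi(x_n)$;
\item[(a03)] $\Ga(y)\le\Ga(x)+d(x,y)$ for all $x,y\in M$.
\end{itemize}
We then call $(M,d,\Ga,\vphi)$ a {\it system}. The standard example is a
complete metric space, with $\Ga=d(a,\cdot)$ and with $\vphi$ proper,
lower semicontinuous (lsc) and bounded below. A function $b:R_+\to R_+^0$
is {\it normal} if
\begin{itemize}
\item[(a04)] $b$ is nonincreasing and $B(t):=\int_0^tb(s)\,ds\to\oo$ as
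$t\to\oo$.
\end{itemize}
The result to be improved is due to Turinici \cite[Theorem 5]{turinici}.

\begin{theorem}\label{t1}
Let $b$ be normal. In a system, put
$e_b(x,y)=B(\Ga(x)+d(x,y))-B(\Ga(x))$. To each $u\in\Dom(\vphi)$ there
corresponds $v\in\Dom(\vphi)$ such that
\begin{gather}
e_b(u,v)\le\vphi(u)-\vphi(v),\label{101}\\
b(\Ga(v))\,d(v,x)\ge e_b(v,x)>\vphi(v)-\vphi(x)\quad\text{for all }x\ne v.
\label{102}
\end{gather}
In particular, $d(u,v)\le\rho$ whenever
$\vphi(u)-\vphi_*\le B(\Ga(u)+\rho)-B(\Ga(u))$.
\end{theorem}

In the standard example this gives Zhong's variational principle
\cite{zhong} (in short: ZVP) and, for $b=1$, Ekeland's principle
\cite{ekeland}. The fixed point form goes back to Ray and Walker
\cite{ray-walker}, and the proof by a change of metric to Park and Bae
\cite{park-bae}.

Further work has followed several lines. For monotone weights, Suzuki
\cite{suzuki-2008} showed that continuity is superfluous in Zhong's
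Palais--Smale condition, and that this condition is in a sense the weakest
possible. For nonsymmetric distances, Cobza\c{s} \cite{cobzas} related
Ekeland's principle to completeness. Perturbations without the triangle
inequality were treated by Suzuki \cite{suzuki-2018}, by Boonyam,
Chaipunya and Kumam \cite{bck}, and by Ivanov, Kamburova and Zlateva
\cite{ikz}. The last paper is closest to ours in aim. It shows that, on a
fixed space and under a continuity assumption on the perturbation,
Ekeland's principle holds exactly when every sequence of finite total cost
has a convergent subsequence. In a related result, L\^e and
Tapia-Garc\'{\i}a \cite{le-tapia} characterized the lsc functions
$w\ge0$ on a complete metric space that are global slopes of lsc functions
bounded below: some sequence must satisfy
$\sum_nw(x_n)d(x_n,x_{n+1})<\oo$ and $w(x_n)\to0$.

We ask which functions of $\Ga(v)$ and $d(v,x)$ may stand on the left of
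the strict inequality in (\ref{102}). By a {\it kernel} we mean any map
$K:R_+\times R_+^0\to R_+^0$. A {\it $K$-point} of a system is a point
$v\in\Dom(\vphi)$ with
\begin{equation}\label{103}
K(\Ga(v),d(v,x))>\vphi(v)-\vphi(x)\quad\text{for all }x\ne v.
\end{equation}
Call $K$ {\it variational} if every system has a $K$-point. (Positivity of
$K$ is forced by two-point spaces with $\Ga$ and $\vphi$ constant.)
Theorem \ref{t1} says that $b(t)h$ and $B(t+h)-B(t)$ are variational when
$b$ is normal.

Our aim is a complete answer. Let $\mu$ be the outer measure on $R_+$
obtained by charging $K(t,h)$ for the interval $[t,t+h)$, and put
$m(t)=\inf_{h>0}K(t,h)/\min\{1,h\}$. We prove that $K$ is variational
{\it if and only if}
\begin{itemize}
\item[(a05)] $\liminf_n m(t_n)>0$ for every sequence $(t_n)$ in $R_+$ with
$\sum_n\mu([t_n,t_{n+1}))<\oo$.
\end{itemize}
When $m$ is bounded away from zero on bounded sets, this reads
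$\mu(R_+)=\oo$. We also obtain the analogues of (\ref{101}) and
(\ref{102}), with bounds on $\Ga(v)$ and $d(u,v)$ that are optimal for
every variational kernel. One consequence is that the monotonicity of $b$
is not needed for the strict inequality in (\ref{102}); in fact, we
describe all increasing functions $B$ for which it holds. This description
shows that, for discontinuous kernels, convergence of all sequences of
finite cost no longer suffices.

Section 2 constructs the pseudometric that replaces $e_b$. The main
results are proved in Section 3, and the criterion is evaluated for
particular kernels in Section 4. Section 5 deals with equilibrium points
and fixed points.

\section{Covering pseudometrics}

{\bf (A)} We begin with an ordering principle of Brezis--Browder type
\cite{brezis-browder}. It is essentially \cite[Proposition 1]{turinici};
the short proof is included for completeness.

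\begin{proposition}\label{p1}
Let $e:M\times M\to R_+$ satisfy the triangle inequality and vanish on the
diagonal. Assume (a01) and
\begin{itemize}
\item[(b01)] if $(x_n)\subseteq\Dom(\vphi)$, $(\vphi(x_n))$ is strictly
decreasing and $\sum_ne(x_n,x_{n+1})<\oo$, then some $x\in M$ satisfies
$e(x_n,x)\to0$ and $\vphi(x)\le\lim_n\vphi(x_n)$.
\end{itemize}
Then for each $u\in\Dom(\vphi)$ there is $v\in\Dom(\vphi)$ such that
$e(u,v)\le\vphi(u)-\vphi(v)$, and such that
$e(v,x)\le\vphi(v)-\vphi(x)$ holds only when both sides are zero.
\end{proposition}

\begin{proof}
For $x\in\Dom(\vphi)$ put $S(x)=\{y:e(x,y)\le\vphi(x)-\vphi(y)\}$ and
$\sigma(x)=\inf\vphi(S(x))$. Then $x\in S(x)$, and $y\in S(x)$ implies
$S(y)\subseteq S(x)$. We need $v\in S(u)$ with $\sigma(v)=\vphi(v)$.
Suppose there is none. Starting from $x_0=u$, choose $x_{n+1}\in S(x_n)$
with $\vphi(x_{n+1})<\min\{\vphi(x_n),\sigma(x_n)+2^{-n}\}$. The series in
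(b01) is bounded by $\vphi(u)-\vphi_*$; let $x$ be the point given there.
For $k\ge n$,
\[
e(x_n,x)\le e(x_n,x_k)+e(x_k,x)\le\vphi(x_n)-\vphi(x)+e(x_k,x).
\]
Hence $x\in S(x_n)$, and $\sigma(x)\ge\sigma(x_n)>\vphi(x)-2^{-n}$ for all
$n$. So $x\in S(u)$ and $\sigma(x)=\vphi(x)$, a contradiction.
\end{proof}

{\bf (B)} Fix a kernel $K$. We agree that $[p,q)=\emptyset$ when $q\le p$.
The inclusion
\begin{equation}\label{201}
[p,r)\subseteq[p,q)\cup[q,r)
\end{equation}
then holds for all $p,q,r\in R_+$, in any order.

A {\it step} is a pair $(t,h)\in R_+\times R_+^0$. Its {\it level} is $t$
and its {\it interval} is $[t,t+h)$. A {\it family} is a nonempty, at most
countable, indexed collection $F=((t_i,h_i))_{i\in I}$ of steps.
Repetitions are allowed, and they are kept when families are united. The
{\it cost}, {\it length} and {\it trace} of $F$ are
\[
c(F)=\sum_iK(t_i,h_i),\qquad \ell(F)=\sum_ih_i,\qquad
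U(F)=\bigcup_i\,[t_i,t_i+h_i).
\]
The outer measure in (a05) is given by
\begin{itemize}
\item[(b02)] $\mu(\emptyset)=0$, and
$\mu(E)=\inf\{c(F):E\subseteq U(F)\}$ for $\emptyset\ne E\subseteq R_+$.
\end{itemize}
It is monotone and countably subadditive. Write $\mu(p,q)$ for
$\mu([p,q))$. This number is finite for $p,q\in R_+$, and
$\mu(p,r)\le\mu(p,q)+\mu(q,r)$ by (\ref{201}). From the definition of $m$
we get, for $\delta\ge0$,
\begin{equation}\label{202}
c(F)\ge\delta\min\{1,\ell(F)\}\quad
\text{if $m\ge\delta$ at all levels of $F$.}
\end{equation}

Say that $F$ {\it joins $p$ to $q$} when
\begin{itemize}
\item[(b03)] $[p,t)\cup[t,q)\subseteq U(F)$ for every level $t$ of $F$.
\end{itemize}
In that case $[p,q)\subseteq U(F)$, by (\ref{201}). In a system, define
the {\it covering pseudometric} $e$ by $e(x,x)=0$ and, for $x\ne y$,
\begin{itemize}
\item[(b04)] $e(x,y)=\inf\{c(F): F\text{ joins $\Ga(x)$ to $\Ga(y)$},\
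\ell(F)\ge d(x,y)\}$.
\end{itemize}

\begin{proposition}\label{p2}
The map $e$ satisfies the triangle inequality. For $x\ne y$,
\begin{gather}
\mu(\Ga(x),\Ga(y))\le e(x,y)\le K(\Ga(x),d(x,y)),\label{203}\\
e(x,y)\ge\min\{1,d(x,y)\}\cdot\inf\{m(t):0\le t\le\Ga(x)+1\}.\label{204}
\end{gather}
\end{proposition}

\begin{proof}
Let $F$ join $p$ to $q$, and let $F'$ join $q$ to $r$. For a level $t$ of
$F$ we have $[t,r)\subseteq[t,q)\cup[q,r)$. For a level $t$ of $F'$ we
have $[p,t)\subseteq[p,q)\cup[q,t)$. Hence the union of $F$ and $F'$ joins
$p$ to $r$. Since costs and lengths add, the triangle inequality for $e$
follows from that for $d$.

The first inequality in (\ref{203}) follows from the remark after (b03).
By (a03), the single step $(\Ga(x),d(x,y))$ joins $\Ga(x)$ to $\Ga(y)$,
which gives the second.

For (\ref{204}), let $F$ be as in (b04) and put $p=\Ga(x)$. If no level of
$F$ exceeds $p+1$, apply (\ref{202}) to $F$. Otherwise
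$[p,p+1)\subseteq U(F)$. The steps of level less than $p+1$ then have
total length at least $1$, and we apply (\ref{202}) to them.
\end{proof}

{\bf (C)} The role of (a05) is to transfer completeness from $d$ to $e$.

\begin{proposition}\label{p3}
If (a05) holds, the covering pseudometric of every system satisfies (b01).
\end{proposition}

\begin{proof}
Let $(x_n)$ be as in (b01); its terms are distinct. Put $p_n=\Ga(x_n)$.
Choose families $F_n$ joining $p_n$ to $p_{n+1}$ such that
$\ell(F_n)\ge d(x_n,x_{n+1})$ and $\sum_nc(F_n)<\oo$. Let $m_n$ be the
infimum of $m$ over the levels of $F_n$, and pick a level $\tau_n$ of
$F_n$ with $m(\tau_n)\le m_n+2^{-n}$. We have
\[
[\tau_n,\tau_{n+1})\subseteq[\tau_n,p_{n+1})\cup[p_{n+1},\tau_{n+1})
\subseteq U(F_n)\cup U(F_{n+1}),
\]
so $\sum_n\mu(\tau_n,\tau_{n+1})<\oo$. By (a05) there is $\delta>0$ with
$m_n\ge\delta$ for large $n$. For these $n$, (\ref{202}) gives
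$c(F_n)\ge\delta\min\{1,d(x_n,x_{n+1})\}$. Thus
$\sum_nd(x_n,x_{n+1})<\oo$, and $(x_n)$ is Cauchy. By (a02) there is $x$
with $d(x_n,x)\to0$ and $\vphi(x)\le\lim_n\vphi(x_n)$.

It remains to show that $e(x_n,x)\to0$. Let $H_n$ be the union of the
families $F_k$, $k\ge n$. Then
$\ell(H_n)\ge\sum_{k\ge n}d(x_k,x_{k+1})\ge d(x_n,x)$. Let $t$ be a level
of $F_k$, where $k\ge n$. For each $j>k$, the union of
$F_n,\dots,F_{j-1}$ joins $p_n$ to $p_j$, by the proof of Proposition
\ref{p2}. Hence $[p_n,t)\cup[t,p_j)\subseteq U(H_n)$. By (a03),
$\Ga(x)\le\liminf_jp_j$, so each point of $[t,\Ga(x))$ lies in $[t,p_j)$
for large $j$. Therefore $H_n$ joins $p_n$ to $\Ga(x)$, and
$e(x_n,x)\le\sum_{k\ge n}c(F_k)\to0$.
\end{proof}

\section{Zhong variational statements}

{\bf (A)} For the converse we must turn families into systems. This is
done by well-ordering their steps. Let $p\in R_+$ and $0\le q\le\oo$. A
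{\it ladder from $p$ to $q$} is a family
$((t_\alpha,h_\alpha))_{\alpha<\lambda}$, indexed by a nonzero countable
ordinal, such that $t_0\le p$ and, with $t_\lambda:=q$,
\begin{itemize}
\item[(c01)] $t_\beta\le t_\alpha+\sum_{\alpha\le\gamma<\beta}h_\gamma$
whenever $\alpha<\beta\le\lambda$.
\end{itemize}
It is then also a ladder from any $p'\ge p$ to any $q'\le q$. A single
step $(t,h)$ is a ladder from $t$ to $t+h$. By chaining the inequalities
(c01), a ladder from $p$ to $q$ followed by one from $q$ to $r$ is a
ladder from $p$ to $r$. Consequently, if $A_n$ is a ladder from $p_n$ to
$p_{n+1}$ for each $n\ge0$, the concatenation of all the $A_n$ is a ladder
from $p_0$ to $0$.

The next lemma is Lebesgue's classical device of chains of intervals.

\begin{lemma}\label{le1}
If $p<q\le\oo$ and $[p,q)\subseteq U(F)$, then some subfamily of $F$ can
be ordered as a ladder from $p$ to $q$.
\end{lemma}

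\begin{proof}
Put $\tau_0=p$. As long as $\tau_\alpha<q$, choose a step
$(t_\alpha,h_\alpha)$ of $F$ whose interval contains $\tau_\alpha$, and
put $\tau_{\alpha+1}=t_\alpha+h_\alpha$. At limit ordinals take suprema.
The $\tau_\alpha$ increase strictly, so no step is chosen twice. The
process therefore stops at a countable $\lambda$ with $\tau_\lambda\ge q$.
Since $\tau_{\gamma+1}\le\tau_\gamma+h_\gamma$, induction on $\beta$ gives
\[
\tau_\beta\le\tau_{\alpha+1}+\sum_{\alpha<\gamma<\beta}h_\gamma
=t_\alpha+\sum_{\alpha\le\gamma<\beta}h_\gamma
\qquad(\alpha<\beta\le\lambda).
\]
As $t_\beta\le\tau_\beta$ for all $\beta\le\lambda$, we obtain (c01) and
$t_0\le p$.
\end{proof}

The function $\vphi$ below is a transfinite version of the tail sums
commonly used along sequences; see e.g. \cite[Proposition 3.3]{le-tapia}.

\begin{lemma}\label{le2}
Let $A$ be a ladder from $p$ to $q<\oo$ with $c(A)<\oo$. There exist a
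system, with $d$ complete and $\vphi$ finite and lsc, and a point $u$ in
it, such that $\Ga(u)\le p$, $\vphi(u)-\vphi_*\le c(A)$, and

{\bf i)} if $\ell(A)=\oo$, every $x\in M$ admits $y\ne x$ with
$K(\Ga(x),d(x,y))=\vphi(x)-\vphi(y)$; so there is no $K$-point;

{\bf ii)} if $\ell(A)<\oo$, every $K$-point $v$ has $\Ga(v)=q$ and
$d(u,v)=\ell(A)$.
\end{lemma}

\begin{proof}
Put $s_\alpha=\sum_{\gamma<\alpha}h_\gamma$,
$M=\{\alpha\le\lambda:s_\alpha<\oo\}$, $u=0$, and
\begin{equation}\label{301}
\begin{gathered}
d(\alpha,\beta)=\max\{|s_\beta-s_\alpha|,\ t_\beta-t_\alpha\},\\
\Ga(\alpha)=t_\alpha,\qquad
\vphi(\alpha)=\sum_{\alpha\le\gamma<\lambda}K(t_\gamma,h_\gamma).
\end{gathered}
\end{equation}
Both expressions under the maximum satisfy the triangle inequality, and
$\alpha\mapsto s_\alpha$ is strictly increasing on $M$. So $d$ is an
almost metric. Conditions (a01), (a03) and the two bounds at $u$ are
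clear. By (c01), $d(\alpha,\beta)=s_\beta-s_\alpha$ when $\alpha\le\beta$.

The set $S=\{s_\alpha:\alpha\in M\}$ is closed in $R$. Indeed, it contains
no strictly decreasing sequence, and a bounded increasing sequence
$(s_{\alpha_n})$ tends to $s_\beta$, where $\beta=\sup_n\alpha_n$. Now let
$(\alpha_n)$ be any sequence in $M$ with $s_{\alpha_n}\to s_\beta\in S$.
Since $s_\alpha\ge s_\beta+h_\beta$ for $\alpha>\beta$, we have
$\alpha_n\le\beta$ for large $n$. Hence $d(\alpha_n,\beta)\to0$, and
$\vphi(\alpha_n)\ge\vphi(\beta)$ for large $n$. In view of
$d(\alpha,\beta)\ge|s_\beta-s_\alpha|$, this shows that $d$ is complete
and $\vphi$ is lsc. In particular, (a02) holds.

Finally, if $\alpha\in M$ and $\alpha<\lambda$, then $\alpha+1\in M$,
$d(\alpha,\alpha+1)=h_\alpha$, and
\[
\vphi(\alpha)-\vphi(\alpha+1)=K(\Ga(\alpha),d(\alpha,\alpha+1)).
\]
So only $\lambda$ can be a $K$-point. It belongs to $M$ exactly when
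$\ell(A)=s_\lambda<\oo$, and both assertions follow.
\end{proof}

{\bf (B)} We can now prove the main result.

\begin{theorem}\label{t2}
For an arbitrary kernel $K$, the following are equivalent:

{\bf i)} $K$ is variational;

{\bf ii)} every system with $d$ complete and $\vphi$ finite and lsc has a
$K$-point;

{\bf iii)} $K$ satisfies (a05).

\noindent
If they hold, then in every system each $u\in\Dom(\vphi)$ admits a
$K$-point $v=v(u)$ with
\begin{gather}
\mu(\Ga(u),\Ga(v))\le e(u,v)\le\vphi(u)-\vphi(v),\label{302}\\
K(\Ga(v),d(v,x))\ge e(v,x)\ge\vphi(v)-\vphi(x)\quad\text{for all }x\ne v.
\label{303}
\end{gather}
The last inequality is strict whenever $e(v,x)>0$.
\end{theorem}

\begin{proof}
Assume iii). By Propositions \ref{p2} and \ref{p3}, we may apply
Proposition \ref{p1} to the covering pseudometric. Together with
(\ref{203}), this gives (\ref{302}) and (\ref{303}). For each $x\ne v$,
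either $e(v,x)>\vphi(v)-\vphi(x)$ or both sides vanish. Since $K>0$,
(\ref{103}) holds in either case. This proves i) and the final assertions.
Clearly i) implies ii).

Suppose that iii) fails. Then some sequence $(t_n)$ has
$\sum_n\mu(t_n,t_{n+1})<\oo$ and $\liminf_nm(t_n)=0$. Passing to a
subsequence does not increase the sum, so we may assume
$m(t_n)<2^{-n}$. Choose $h_n>0$ with $K(t_n,h_n)<2^{-n}\min\{1,h_n\}$.
Repeat the step $(t_n,h_n)$ exactly $\lceil1/\min\{1,h_n\}\rceil$ times.
This is a ladder from $t_n$ to $t_n$, of length at least $1$ and cost at
most $2^{1-n}$. If $t_{n+1}>t_n$, use Lemma \ref{le1} to append a ladder
from $t_n$ to $t_{n+1}$ of cost at most $\mu(t_n,t_{n+1})+2^{-n}$. In all
cases we obtain a ladder $A_n$ from $t_n$ to $t_{n+1}$ with
\[
\ell(A_n)\ge1,\qquad c(A_n)\le\mu(t_n,t_{n+1})+3\cdot2^{-n}.
\]
The concatenation of the $A_n$ has infinite length and finite cost. By
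Lemma \ref{le2}, ii) fails.
\end{proof}

{\bf (C)} We turn to localization. For $p\in R_+$ and $\rho>0$, put
\begin{itemize}
\item[(c02)] $L(p,\rho)=\inf\{c(F):F\text{ joins $p$ to $0$},\
\ell(F)>\rho\}$.
\end{itemize}
Like $\mu$, this quantity depends on the kernel alone.

\begin{theorem}\label{t3}
Let $K$ be variational, $0\le p<q<\oo$ and $\rho>0$. In any system, if
$u\in\Dom(\vphi)$ and $\Ga(u)\le p$, the point $v(u)$ of Theorem \ref{t2}
satisfies
\begin{align}
\vphi(u)-\vphi_*<\mu(p,q)\ &\Longrightarrow\ \Ga(v)<q,\label{304}\\
\vphi(u)-\vphi_*<L(p,\rho)\ &\Longrightarrow\ d(u,v)\le\rho.\label{305}
\end{align}
Both constants are best possible. If either is replaced by a larger number
$\theta$, there are a system and a point $u$ with $\Ga(u)\le p$ and
$\vphi(u)-\vphi_*<\theta$ for which no $K$-point satisfies the
corresponding conclusion.
\end{theorem}

\begin{proof}
If $\Ga(v)\ge q$, then $e(u,v)\ge\mu(\Ga(u),\Ga(v))\ge\mu(p,q)$. A family
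joining $\Ga(u)$ to $\Ga(v)$ also joins $p$ to $0$; so $d(u,v)>\rho$ gives
$e(u,v)\ge L(p,\rho)$. Both implications now follow from (\ref{302}).

Let $\theta>\mu(p,q)$. By Lemma \ref{le1} there is a ladder from $p$ to
$q$ of cost less than $\theta$. Lemma \ref{le2} supplies the required
system.

Let $\theta>L(p,\rho)$, and take $F$ as in (c02) with $c(F)<\theta$.
Choose a finite subfamily $F_0$ with $\ell(F_0)>\rho$, and let $r$ be its
largest level. If $r\le p$, list the steps of $F_0$ by nonincreasing
level. If $r>p$, then $[p,r)\subseteq U(F)$. In this case first extract
from $F$ a ladder from $p$ to $r$, and then append the unused steps of
$F_0$ by nonincreasing level. Either way we get a ladder from $p$ to $0$
which is a subfamily of $F$ and contains $F_0$. Its cost is less than
$\theta$ and its length exceeds $\rho$, so Lemma \ref{le2} applies again.
\end{proof}

{\bf (D)} The criterion takes a simpler form for kernels with
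\begin{itemize}
\item[(c03)] $\inf\{m(t):0\le t\le T\}>0$ for every $T\in R_+$.
\end{itemize}
For these, $e$ is an almost metric by (\ref{204}), so the last inequality
in (\ref{303}) is always strict. Moreover, the answer is the same for
metric spaces as for almost metric ones.

\begin{proposition}\label{p4}
Under (c03), $K$ is variational if and only if $\mu(R_+)=\oo$. If
$\mu(R_+)<\oo$, there is a system without $K$-points in which $(M,d)$ is a
closed subset of $R$ with the usual metric and $\vphi$ is lsc.
\end{proposition}

\begin{proof}
Let $\mu(R_+)=\oo$ and $\sum_n\mu(t_n,t_{n+1})<\oo$. If $(t_n)$ were
unbounded, the intervals $[0,t_0)$ and $[t_n,t_{n+1})$ would cover $R_+$,
contradicting subadditivity. So $(t_n)$ is bounded, and (c03) gives (a05).

Now let a family $F$ of finite cost cover $R_+$. By (c03), for any
$\tau\ge0$ and $\eta>0$, only finitely many of its steps have
$t_i\le\tau$ and $h_i\ge\eta$. Hence, among the intervals of $F$
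containing $\tau$, there is one with largest right endpoint. Always make
this choice in the proof of Lemma \ref{le1}, with $p=0$ and $q=\oo$. The
resulting ladder has finite cost and infinite length. For
$\alpha<\beta<\lambda$, the interval chosen at stage $\beta$ ends beyond
$\tau_{\alpha+1}$, so it does not contain $\tau_\alpha$. Thus
$t_\beta>\tau_\alpha\ge t_\alpha$. Apply Lemma \ref{le2}, regarding the
ladder as one from $0$ to $0$. Since the levels increase, (\ref{301})
gives $d(\alpha,\beta)=|s_\beta-s_\alpha|$ for all $\alpha,\beta\in M$. So
$M$ is isometric to the closed set $S$.
\end{proof}

Let us verify that Theorem \ref{t2} contains Theorem \ref{t1}, including
the terms $e_b$. Let $b$ be normal and $K(t,h)=B(t+h)-B(t)$. Then
$m(t)\ge b(t+1)$ and $\mu(R_+)\ge\int_0^\oo b=\oo$, so $K$ is variational.
We claim that $e=e_b$. By (\ref{203}), $e\le e_b$. Conversely, let $F$ be
as in (b04), with $p=\Ga(x)$ and $\rho=d(x,y)$. Let $N(s)$ count the
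intervals of $F$ containing $s$, and put $r=\sup(U(F)\cup\{p\})$. Then
$c(F)=\int Nb$ and $\int N\ge\rho$. Also $N\ge1$ on $[p,r)$ by (b03), and
$N=0$ beyond $r$. If $r\ge p+\rho$, then
$c(F)\ge\int_p^{p+\rho}b$ at once. Otherwise,
\[
c(F)\ge\int_p^rb+b(r)(p+\rho-r)\ge\int_p^{p+\rho}b.
\]
This proves the claim. Since $K(t,h)\le b(t)h$, the relations (\ref{302})
and (\ref{303}) give (\ref{101}) and (\ref{102}).

\section{Particular kernels}

{\bf (A)} We first find the exact range of validity of each of the two
kernels in (\ref{102}). For any $b:R_+\to R_+^0$ and any strictly
increasing $B:R_+\to R$, put
\[
b_*(t)=\inf_{0\le s\le t}b(s),\qquad
B^\circ(t)=B(t)-\sum_{0<s\le t}j(s),
\]
where $j(s)=B(s)-B(s-)$ is the left jump of $B$ at $s$.

\begin{theorem}\label{t4}
{\bf i)} The kernel $K(t,h)=b(t)h$ is variational if and only if
$\int_0^\oo b_*=\oo$.

{\bf ii)} The kernel $K(t,h)=B(t+h)-B(t)$ is variational if and only if
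\begin{itemize}
\item[(d01)] on each bounded interval, the difference quotients of $B$ are
bounded away from zero;
\item[(d02)] $B^\circ(t)\to\oo$ as $t\to\oo$.
\end{itemize}
For this kernel, $\mu(p,q)=B^\circ(q)-B^\circ(p)$ whenever $p<q$.
\end{theorem}

\begin{proof}
In case i), $m=b$. In case ii), (c03) is equivalent to (d01). Indeed, a
lower bound for the quotients on $[0,T+1]$ is one for $m$ on $[0,T]$; and
the converse follows by subdivision into intervals of length at most $1$.

In both cases (a05) implies (c03). Otherwise there would be a bounded
sequence $(t_n)$, nonincreasing or strictly increasing, with $m(t_n)\to0$.
In the first event $\sum_n\mu(t_n,t_{n+1})=0$. In the second, this sum is
at most $\sum_nK(t_n,t_{n+1}-t_n)$. The latter is finite: in case i)
because $(b(t_n))$ is bounded, and in case ii) by telescoping. This
contradicts (a05). By Proposition \ref{p4}, it follows that $K$ is
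variational exactly when (c03) holds and $\mu(R_+)=\oo$.

i) If $\int b_*=\oo$, the nonincreasing function $b_*$ is positive, which
is (c03). Moreover $K(t,h)\ge\int_t^{t+h}b_*$, so $\mu(R_+)=\oo$. Suppose
instead that $b_*>0$ and $\int b_*<\oo$, so that
$\sum_n2^nb_*(2^n)<\oo$. Choose $t_n\le2^n$ with $b(t_n)\le2b_*(2^n)$. The
step $(t_n,2^{n+1})$ covers $[2^n,2^{n+1})$ at cost at most
$2^{n+2}b_*(2^n)$. Hence $\mu(R_+)<\oo$.

ii) For $s<t$ we have
\begin{equation}\label{401}
B^\circ(t)-B^\circ(s)=B(t-)-B(s)-\sum_{s<r<t}j(r)\in[0,\,B(t-)-B(s)].
\end{equation}
So $B^\circ$ is nondecreasing and left continuous. Its Lebesgue--Stieltjes
measure $\nu$ satisfies $\nu([s,t))=B^\circ(t)-B^\circ(s)\le K(s,t-s)$.
Hence $\nu\le\mu$ on Borel sets. Given $p<q$ and $\varepsilon>0$, choose
$p=a_0<\dots<a_k=q$ so that the left jumps at the remaining points of
$(p,q)$ sum to less than $\varepsilon$. Cut each $[a_i,a_{i+1})$ into
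half-open intervals along a sequence increasing strictly from $a_i$ to
$a_{i+1}$. These cost $B(a_{i+1}-)-B(a_i)$ in all. By (\ref{401}),
$\mu(p,q)\le\nu([p,q))+\varepsilon$. This proves the formula for
$\mu(p,q)$. By subadditivity, $\mu(R_+)=\nu(R_+)$, which is infinite
exactly under (d02).
\end{proof}

Thus $b(t)h$ is variational only when $b$ has a normal minorant, whereas
the class of admissible functions $B$ is much larger than that of Theorem
\ref{t1}. Some examples follow.

{\it I)} Let $b(t)=\exp(-t)+\sin^2t$ and $B(t)=\int_0^tb$. Then
$B(t+h)-B(t)$ is variational, and $B(q)-B(p)$ is the best constant in
(\ref{304}). This kernel dominates none of those in Theorem \ref{t1}: the
normal weight of such a kernel would be at most $\exp(-k\pi)$ on
$(k\pi,\oo)$ for every $k$, hence integrable. The kernel $b(t)h$ is not
variational.

{\it II)} The function $B(t)=\lceil t\rceil-\exp(-t)$ gives a variational
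kernel, while $B(t)=\lfloor t\rfloor-\exp(-t)$ does not. In both cases,
however, a sequence with $x_n\ne x_{n+1}$ and
$\sum_nK(\Ga(x_n),d(x_n,x_{n+1}))<\oo$ is Cauchy. Indeed, $B(\Ga(x_n))$ is
bounded above by (a03), so $(\Ga(x_n))$ is bounded, and (c03) gives
$\sum_nd(x_n,x_{n+1})<\oo$. By Proposition \ref{p4}, the sequential
criterion of \cite{ikz} therefore does not extend to discontinuous
kernels, even on closed subsets of $R$.

{\it III)} Condition (c03) is not necessary in general. Put
$a_n=1-2^{-n}$ for $n\ge1$. Let $K(a_n,h)=h/n$ for $h\le2^{-n-2}$, and
$K=1$ elsewhere. Then $m(a_n)=1/n$, and $m=1$ at all other points. For
$k>n$ we have $\mu(a_n,a_k)\ge1$, since each interval containing
$a_n+2^{-n-2}$ costs $1$. So (a05) holds, although (c03) fails.

{\it IV)} If $K(t,h)=\eta(h)$, then $m$ is constant and (a05) reads
$\inf_h\eta(h)/\min\{1,h\}>0$. For $\eta(h)=h^r$ with $r>1$, this agrees
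with the negative answer to Kirk's problem given by Bae and Park
\cite{bae-park}.

\smallskip
{\bf (B)} In contrast with Theorem \ref{t4} i), the infinitesimal form of
ZVP holds with $\int b$ in place of $\int b_*$, for merely measurable
weights. For continuous weights, estimates of this type belong to
Corvellec's change-of-metric method \cite{corvellec}. For
$v\in\Dom(\vphi)$, define the slope (with $\sup\emptyset=0$) by
\[
|\nabla\vphi|(v)=\lim_{\varepsilon\downarrow0}\ \sup
\Big\{\frac{(\vphi(v)-\vphi(x))^+}{d(v,x)}:0<d(v,x)<\varepsilon\Big\}.
\]

\begin{theorem}\label{t5}
In a system, let $u\in\Dom(\vphi)$ and $\Ga(u)<q<\oo$. Let
$b:[0,q)\to R$ be Lebesgue measurable, with $\delta:=\inf b>0$ and
$\vphi(u)-\vphi_*<\int_{\Ga(u)}^qb$. Then some $v\in\Dom(\vphi)$ satisfies
\[
\Ga(v)<q,\qquad \delta\,d(u,v)\le\vphi(u)-\vphi(v),\qquad
|\nabla\vphi|(v)\le b(\Ga(v)).
\]
\end{theorem}

\begin{proof}
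By Lusin's theorem and monotone convergence, there is a compact set
$C\subseteq[\Ga(u),q)$ such that $b|_C$ is continuous and
$\int_Cb>\vphi(u)-\vphi_*$. Put $g=b$ on $C$ and $g=\delta$ on
$R_+\setminus C$. Then $g$ is bounded and upper semicontinuous,
$g\ge\delta$, and $g\le b$ on $[0,q)$. By Theorem \ref{t4} ii), the kernel
$K(t,h)=\int_t^{t+h}g$ is variational, and $\mu(\Ga(u),q)\ge\int_Cb$. Take
$v=v(u)$ from Theorem \ref{t2}. Then $\Ga(v)<q$ by (\ref{304}). Since
$K(t,h)\ge\delta h$, we have $e\ge\delta d$, and (\ref{302}) gives the
second estimate. Finally, by (\ref{103}),
\[
|\nabla\vphi|(v)\le\limsup_{h\downarrow0}\frac1h
\int_{\Ga(v)}^{\Ga(v)+h}g\le g(\Ga(v))\le b(\Ga(v)).\qedhere
\]
\end{proof}

\section{Application (equilibrium points and fixed points)}

Let $d$ be an almost metric on $M$ and let $\Ga$ satisfy (a03). Extend the
kernel by $K(t,0)=0$. A point $v$ is an {\it equilibrium point} of a
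function $G$ on $M\times M$ if $G(v,x)\ge0$ for all $x$. Consider
$f:M\times M\to R\cup\{\oo\}$ and $u\in M$ such that
\begin{itemize}
\item[(e01)] $f(x,x)=0$ and $f(x,z)\le f(x,y)+f(y,z)$ for all $x,y,z$;
\item[(e02)] the function $f(u,\cdot)$ satisfies (a01) and (a02).
\end{itemize}

\begin{theorem}\label{t6}
Each of the following properties of $K$ is equivalent to (a05).

{\bf i)} For all data as above, $G(x,y)=f(x,y)+K(\Ga(x),d(x,y))$ has an
equilibrium point.

{\bf ii)} In every system, each map $T:M\to M$ with
$K(\Ga(x),d(x,Tx))+\vphi(Tx)\le\vphi(x)$ for all $x$ has a fixed point.

\noindent
Under (a05), the point $v$ in i) can be chosen with $e(u,v)\le-f(u,v)$ and
$G(v,x)>0$ for all $x\ne v$.
\end{theorem}

\begin{proof}
Assume (a05). Following Bao and Khanh \cite{bao-khanh}, put
$\vphi=f(u,\cdot)$, and take $v=v(u)$ from Theorem \ref{t2}. Then
(\ref{302}) gives $e(u,v)\le-f(u,v)$. Let $x\ne v$ and $f(v,x)<\oo$. By
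(e01) and (\ref{103}),
$-f(v,x)\le\vphi(v)-\vphi(x)<K(\Ga(v),d(v,x))$. This proves i) and the
last assertion. In ii), every $K$-point is fixed by $T$.

If (a05) fails, the proof of Theorem \ref{t2} produces a system as in
Lemma \ref{le2} i). The map $T\alpha=\alpha+1$ violates ii). The function
$f(x,y)=2(\vphi(y)-\vphi(x))$ satisfies (e01) and (e02), but
$G(x,Tx)=-K(\Ga(x),d(x,Tx))<0$ for every $x$. So i) fails too.
\end{proof}

For kernels built from a normal weight, the existence assertions reduce to
those of Turinici \cite[Theorem 7]{turinici} and of Ray and Walker
\cite{ray-walker}, respectively.

\end{document}
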